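\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\tto}{\rightrightarrows}
\newcommand{\PI}[1]{\boldsymbol{\Pi}^1_{#1}}
\newcommand{\SI}[1]{\boldsymbol{\Sigma}^1_{#1}}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\lip}{lip}

\begin{document}

\centerline{\large\bf On the complexity of semiregularity in infinite dimensions}

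\bigskip
\centerline{Claude. Autonomous unpublished manuscript}
\bigskip

\begin{small}
\begin{quote}
{\bf Abstract.}
Metric regularity and subregularity can be characterized by tests that involve only
approximate solutions. For semiregularity, Cibulka, Fabian and Kruger found a sufficient
test of this kind, a different necessary one, and a derivative test in finite dimensions.
We show that on an infinite-dimensional separable Banach space no such test is both
necessary and sufficient. For every $\PI2$ set $P\subset\R$ we construct a (non-monotone)
quadratic mapping $f$ on $\ell_2$ and a rank-one operator $R$ such that $f+pR+N_K$, where
the cone $K$ is given by three linear inequalities, is semiregular at the origin exactly
for $p\in P$. No other sets occur. The degree and the number of inequalities are optimal:
if $f$ is linear or there are at most two inequalities, then semiregularity is equivalent
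to surjectivity of the linearization. On every infinite-dimensional separable Banach space,
the same sets are realized by Lipschitz families of single-valued mappings whose derivative
at the origin is the identity and which lie on the boundary of the Graves theorem.
Consequently, among closed-graph mappings on such a space, semiregularity is
$\PI2$-complete and strong semiregularity is $\PI1$-complete, whereas regularity,
subregularity and their strong versions are Borel properties.

\noindent
{\bf Key Words.} metric semiregularity, regularity criterion, variational inequality,
linear perturbation, projective set

\bigskip
\noindent
{\bf AMS Subject Classification (2020)} 49J53, 49J40, 90C33, 03E15, 46B80.
\end{quote}
\end{small}

\section{Introduction}

Let $X$ be a real Banach space and let $F:X\tto X$ be a set-valued mapping with
$0\in F(0)$. We are concerned with estimates for the solutions of the inclusion
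$y\in F(x)$ near the origin, which is the reference point throughout. Our terminology is
that of Cibulka, Fabian and Kruger \cite{CFK}, whose statements we quote by their numbers
in the arXiv version.

\begin{definition}\label{defReg}
The mapping $F$ is {\em regular} if, for some $\kappa>0$,
\begin{equation}\label{eqReg}
\dist\big(x,F^{-1}(y)\big)\le\kappa\dist\big(y,F(x)\big)
\end{equation}
for all $x$ and $y$ near $0$. It is {\em subregular} if this is required only for $y=0$.
It is {\em semiregular} if, for some $\kappa>0$,
\[
\dist\big(0,F^{-1}(y)\big)\le\kappa\|y\|\quad\mbox{for all $y$ near $0$}.
\]
A regular or semiregular mapping is {\em strongly} so if there are neighborhoods $U$ and
$V$ of $0$ such that $F^{-1}(y)\cap U$ has at most one point for each $y\in V$. A
subregular mapping is {\em strongly} so if $0$ is isolated in $F^{-1}(0)$.
\end{definition}

We also call $F$ \emph{almost semiregular} if, for some $\kappa>0$, every $y$ near $0$
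lies in the closure of $F(\kappa\|y\|\ball_X)$. The name semiregularity is due to Kruger
\cite{K09}. The property is equivalent to openness with a linear rate at the reference
point; its history and its other names are surveyed in \cite{CFK}.

Regularity can be recognized without solving a single inclusion. By the criterion of
Fabian and Preiss \cite{FP} and Ioffe \cite{I00} (see \cite[Theorem 1.6]{CFK}), a mapping
with closed graph is regular if and only if there are $c>0$ and $\alpha\in(0,1/c)$ such
that, for all $x,v,y$ near $0$ with $v\in F(x)$ and $v\ne y$,
\begin{equation}\label{eqCrit}
c\max\{\|x-x'\|,\alpha\|v-v'\|\}<\|v-y\|-\|v'-y\|
\quad\mbox{for some}\quad (x',v')\in\gph F.
\end{equation}
Subregularity has a similar characterization \cite[Theorem 1.7]{CFK}. For semiregularity,
Propositions 4.1 and 4.2 of \cite{CFK} show that \eqref{eqCrit} on one set of triples
$(x,v,y)$ is sufficient, and that \eqref{eqCrit} on another set is necessary. A necessary
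condition in terms of the Fr\'echet coderivative is recorded in \cite[Theorem 3.3]{CFK}.
Sufficient conditions of higher order, for finite-dimensional target spaces, were obtained
recently by Roubal \cite{R26}.

The known results on perturbations and derivatives that concern us are the following; see
\cite[Theorems 1.8 and 1.4, Corollary 3.5]{CFK}.

\begin{theorem}\label{thmKnown}
\begin{itemize}
\item[(i)] If $F$ has closed graph and $R$ is a bounded linear operator, then the set of
$p\in\R$ for which $F+pR$ is regular is open.
\item[(ii)] If $f:X\to X$ satisfies $f(0)=0$ and $\lip(f-I)(0)<1$, then $f$ is strongly
regular.
\item[(iii)] If $\dim X<\infty$, and $f:X\to X$ is continuous, vanishes at $0$ and has a
surjective Fr\'echet derivative there, then $f$ is semiregular.
\end{itemize}
\end{theorem}

Part (ii) is a case of the Graves theorem. It is known that (i) fails for semiregularity.
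For linear complementarity problems this is the classical fact that the $Q$-matrices do not
form an open set \cite{KW}. One also expects (iii) to fail in infinite dimensions, together
with Brouwer's theorem on which it rests. Individual counterexamples, however, leave room
for a better criterion, and we know of no earlier result that excludes one. In this note we
determine the full extent of both failures, and we deduce that the gap between the
necessary and the sufficient conditions of \cite{CFK} cannot be closed by conditions of
the same kind.

The note is organized as follows. Section~\ref{secUpper} gives upper bounds for
closed-graph mappings on a separable space. Four of the six properties in
Definition~\ref{defReg} are Borel, strong semiregularity is $\PI1$, and semiregularity is
$\PI2$.

Section~\ref{secGE} treats the variational inequality $y\in f(x)+N_K(x)$ in $\ell_2$, where
$K$ is defined by $k$ sign constraints. For $k\le2$ and strictly differentiable $f$,
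semiregularity is equivalent to surjectivity of the linearization
(Theorem~\ref{thmTwo}). For $k\ge3$ and quadratic $f$, the set of $p$ for which a rank-one
perturbation $f+pR+N_K$ is semiregular can be \emph{any} $\PI2$ set
(Theorem~\ref{thmThree}). This is our main result. The same happens with linear $f$ if the
cone is replaced by a suitable closed convex set (Theorem~\ref{thmAffine}).

In Section~\ref{secSingle} we realize all $\PI2$ sets on an arbitrary infinite-dimensional
separable Banach space, using Lipschitz mappings with $f'(0)=I$ and $\lip(f-I)(0)\le1$. By
Theorem~\ref{thmKnown}(ii), the constant $1$ cannot be lowered. In Section~\ref{secCons} we
say precisely which criteria are thereby excluded, and we draw consequences for selections
of the inverse and for measurability.

That ``every $y$ has a preimage'' is the model $\PI2$ statement, and that analytic sets can
be coded by trees, is standard \cite{Kec}. Our task is to carry this coding into the narrow
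classes of mappings just described. A result of a similar nature in linear theory is
Kaufman's representation of bounded analytic sets as point spectra \cite{Kau}.

\paragraph{Notation and terminology.}
The closed unit ball and the unit sphere of $X$ are $\ball_X$ and $\mathbb S_X$. We write
$\ball[x,r]$ for closed and $\ball(x,r)$ for open balls, $N_C$ for the normal cone mapping
of a closed convex set $C$, and $t^\pm:=\max\{\pm t,0\}$. The number $\lip g(0)$ is the
infimum of the Lipschitz constants of $g$ on neighborhoods of $0$. A \emph{quadratic}
mapping is a continuous polynomial of degree at most two.

We use the following notions and facts from \cite{Kec}. In a standard Borel space, the
\emph{analytic} sets are the projections of Borel sets, the $\PI1$ sets are their
complements, the $\SI2$ sets are the projections of $\PI1$ sets, and the $\PI2$ sets are
the complements of $\SI2$ sets. These classes are closed under countable unions, countable
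intersections and Borel preimages, and $\PI1$ is closed under universal quantification.
Some $\PI2$ subset of $\R$ is not $\SI2$ \cite[\S37]{Kec}. A set $P\subset\R$ is $\PI2$ if
and only if
\begin{equation}\label{eqP}
P=\{p\in\R:\ (p,r)\in S\mbox{ for all }r\in[0,1]\}
\end{equation}
for some nonempty analytic set $S\subset\R\times[0,1]$. A member of one of these classes is
\emph{complete} if every member of the class is its preimage under a Borel mapping. Lusin's
unicity theorem \cite[18.11]{Kec} says that if $D$ is a Borel subset of a product, then the
set of $a$ for which there is exactly one $b$ with $(a,b)\in D$ is $\PI1$.

We put $\cN:=\N^\N$ and let $\cT$ be the set of nonempty finite sequences in $\N$. The
length of $\sigma\in\cT$ is $|\sigma|$, and $\alpha|n$ consists of the first $n$ terms of
$\alpha\in\cN$.

\section{Upper bounds for the regularity concepts}\label{secUpper}

For a separable Banach space $X$, let $\cF(X)$ be the set of all $F:X\tto X$ with closed
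graph and $0\in F(0)$. We give it the Effros $\sigma$-algebra, generated by the sets
$\{F:\gph F\cap U\ne\emptyset\}$ with $U\subset X\times X$ open. This is a standard Borel
space, and there are Borel mappings $F\mapsto(x_i^F,y_i^F)$, $i\in\N$, whose values form a
dense subset of $\gph F$ for each $F$ \cite[12.6 and 12.13]{Kec}. In particular, the
relation $y\in F(x)$ is Borel in $(F,x,y)$.

All the families constructed below have the form $F_p=g_p+G$, where $G\in\cF(X)$,
$g_p(0)=0$, and $g_p(x)$ is continuous in $(p,x)$. Such a family is a Borel mapping from
$\R$ to $\cF(X)$, because $\{p:\gph F_p\cap U\neq\emptyset\}$ is open whenever $U$ is.

\begin{proposition}\label{propUpper}
Let $X$ be a separable Banach space. In $\cF(X)$,
\begin{itemize}
\item[(i)] the regular, strongly regular, subregular, strongly subregular, and almost
semiregular mappings form Borel sets;
\item[(ii)] the strongly semiregular mappings form a $\PI1$ set;
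\item[(iii)] the semiregular mappings form a $\PI2$ set, which is Borel if $\dim X<\infty$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) The function
\[
\delta_F(x,y):=\sup_{j\in\N}\dist\big(x,F^{-1}(\ball(y,1/j))\big)
=\sup_{j\in\N}\,\inf\{\|x-x_i^F\|:\|y-y_i^F\|<1/j\}
\]
is Borel in $(F,x,y)$ and lower semicontinuous in $(x,y)$. For $n\in\N$ consider the
condition
\begin{equation}\label{eqDelta}
\delta_F(x,y)\le n\|v-y\|\quad\mbox{whenever}\quad v\in F(x)\ \mbox{ and }\
x,v,y\in\ball(0,1/n).
\end{equation}
It is enough to test it for $(x,v)=(x_i^F,y_i^F)$ and for $y$ in a countable dense set, so
it is Borel in $F$. A regular mapping satisfies it for large $n$.

Conversely, assume \eqref{eqDelta}, and let $x_0$, $v_0\in F(x_0)$ and $y$ have norms less
than $1/(n(8n+3))$. Choose successively $(x_{i+1},v_{i+1})\in\gph F$ with
\[
\|v_{i+1}-y\|\le\tfrac12\|v_i-y\|\quad\mbox{and}\quad\|x_{i+1}-x_i\|\le2n\|v_i-y\|.
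\]
All these points stay in $\ball(0,1/n)$. Since the graph is closed, passing to the limit
gives $\dist(x_0,F^{-1}(y))\le4n\|v_0-y\|$. So $F^{-1}$ is pseudo-Lipschitz, which is
equivalent to regularity of $F$. The same argument with $y=0$ gives calmness of $F^{-1}$
and handles subregularity. (Both equivalences are recalled in \cite[Section 1]{CFK}.)

Strong subregularity means that $\|x\|\le n\|y\|$ on the graph near the origin, for some
$n$. Strong regularity means regularity together with $\|x-x'\|\le n\|y-y'\|$ for all pairs
of points of the graph near the origin, for some $n$ \cite[Proposition 3G.1]{DR}. Almost
semiregularity means that $\delta_F(0,y)\le n\|y\|$ on $\ball(0,1/n)$, for some $n$. All
three can be tested on countable dense sets.

(ii) The mapping $F$ is strongly semiregular if and only if there is $n$ such that, for
every $y\in\ball(0,n^{-2})$, the set $F^{-1}(y)\cap\ball(0,1/n)$ has exactly one point and
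is contained in $n\|y\|\ball_X$. This is a $\PI1$ condition by Lusin's theorem.

(iii) Semiregularity means that, for some $n$ and every $y\in\ball(0,1/n)$, there is $x$
with $y\in F(x)$ and $\|x\|\le n\|y\|$. This is $\PI2$. If $\dim X<\infty$, it is
equivalent to almost semiregularity by compactness.
\end{proof}

The lower bounds all start from the following standard parametrization.

\begin{lemma}\label{lemTree}
Let $S\subset\R^N$ be nonempty and analytic. There is a surjection $g:\cN\to S$ such that
$\|g(\alpha)-g(\beta)\|\le8^{-n}$ whenever $n\ge1$ and $\alpha|n=\beta|n$.
\end{lemma}

\begin{proof}
The set $S$ is the projection of a closed set $D_\emptyset\subset\cN\times\R^N$. Equip the
product with the maximum of a complete metric on $\cN$ and the Euclidean metric. By
separability there are nonempty closed sets $D_\sigma$, $\sigma\in\cT$, of diameter at most
$8^{-|\sigma|}$, such that $D_\sigma=\bigcup_iD_{(\sigma,i)}$ for
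$\sigma\in\cT\cup\{\emptyset\}$. (Repetitions are allowed.) Let $g(\alpha)$ be the
$\R^N$-component of the unique point of $\bigcap_nD_{\alpha|n}$.
\end{proof}

\section{Generalized equations and linear perturbations}\label{secGE}

In this section $K_k:=\{x\in\ell_2:x_1\ge0,\dots,x_k\ge0\}$. We first treat the cases in
which a criterion does exist. They rest on an elementary planar fact.

\begin{lemma}\label{lemPlane}
Let $B:\R^2\to\R^2$ be continuous, surjective, and linear on each quadrant. Then $B$
vanishes only at $0$ and has nonzero degree there.
\end{lemma}

\begin{proof}
Call a quadrant good if $B$ is nonsingular on it. The image of a good quadrant is a closed
sector of angle less than $\pi$, and the image of any other quadrant lies in a line. So the
sectors cover the plane, and at least three quadrants are good. Let $c_0,c_1,c_2,c_3$ be
the images of the four unit vectors on the axes, in cyclic order, numbered so that the
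three quadrants traversed from $c_0$ to $c_3$ are good. Choose arguments $\theta_i$ of
$c_i$ with $|\theta_{i+1}-\theta_i|<\pi$ for $i=0,1,2$.

Suppose that $|\theta_3-\theta_0|\le\pi$. Then any two of the $\theta_i$ differ by less
than $2\pi$. The image of the fourth quadrant is a line or the sector between $\theta_0$
and $\theta_3$. So the range of $B$ lies in the union of a line and a sector of angle less
than $2\pi$, which is impossible.

Hence $\pi<|\theta_3-\theta_0|<3\pi$. In particular $c_3$ is not a negative multiple of
$c_0$, so $B$ has no zero other than $0$. The increment of the argument of $B$ along the
unit circle differs from $\theta_3-\theta_0$ by less than $\pi$, and so is not zero.
\end{proof}

\begin{theorem}\label{thmTwo}
Let $K:=K_k$, let $f:\ell_2\to\ell_2$ be continuous with $f(0)=0$, and let $A$ be a bounded
linear operator with $\lip(f-A)(0)=0$. Assume that $k\le2$ or that $f=A$. Then the
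following are equivalent:
\begin{itemize}
\item[(a)] $f+N_K$ is semiregular;
\item[(b)] $f+N_K$ is almost semiregular;
\item[(c)] $A+N_K$ is surjective.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\pi$ be the metric projection onto $K$. We use Robinson's normal mappings \cite{Rob}
\[
\Phi(z):=f(\pi z)+z-\pi z\quad\mbox{and}\quad\Phi_0(z):=A\pi z+z-\pi z.
\]
We have $\Phi(z)\in(f+N_K)(\pi z)$ and $\|\pi z\|\le\|z\|$. Conversely, if
$y\in(f+N_K)(x)$, then $y=\Phi(x+y-f(x))$. Likewise $\Phi_0$ and $A+N_K$ have the same
range. Moreover, $\lip(\Phi-\Phi_0)(0)=0$.

Put $m:=\max\{k,2\}$ and write $z=(\zeta,v)$, where $\zeta$ consists of the first $m$
coordinates. Then $\Phi_0(\zeta,v)=B(\zeta)+Tv$. Here $T$ is bounded and linear, while $B$
is continuous, is linear on each orthant of $\R^m$, and takes values in a
finite-dimensional space $V$. Let $Y$ be the range of $T$, let $W:=Y^\perp$, and let $\Pi$
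be the orthogonal projection onto $W$. Recall that an operator range of finite codimension
is closed.

The implication (a)$\Rightarrow$(b) is trivial. Assume (b). There is $\kappa>0$ such that,
for every unit vector $y$ and all small $t>0$, we can find $z_t$ with $\|z_t\|\le\kappa t$
and $\|\Phi(z_t)-ty\|\le t^2$. Then $\Phi_0(z_t/t)\to y$ as $t\downarrow0$. So the closure
of $\Phi_0(\kappa\ball_{\ell_2})$ contains $\ball_{\ell_2}$. As in the proof of the open
mapping theorem, the linear operator $(w,v)\mapsto w+Tv$, $w\in V$, is then surjective.
Hence $Y$ is closed and $\dim W<\infty$. The range of $\Phi_0$ equals $\Pi B(\R^m)+Y$, and
$\Pi B(\R^m)$ is a finite union of polyhedral cones. So this range is closed as well as
dense, which is (c).

Assume (c). Again $V+Y=\ell_2$, so $Y$ is closed and $T$ has a bounded linear right inverse
$T^\dagger$ on $Y$. Also $\Pi B(\R^m)=W$.

Suppose first that $f=A$. By Carath\'eodory's theorem for cones, there is a constant $c$
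such that for each $y$ we can solve $\Pi B(\zeta)=\Pi y$ with $\|\zeta\|\le c\|y\|$. Then
$\Phi_0(\zeta,T^\dagger(y-B(\zeta)))=y$, and (a) follows.

Suppose now that $k\le2$. Then $m=2$ and $\dim W\le2$. We choose a positively homogeneous
Lipschitz mapping $j:W\to\R^2$ as follows. If $\dim W\le1$, let $j$ be a right inverse of
$\Pi B$. If $\dim W=2$, let $j$ be a linear isomorphism. By Lemma~\ref{lemPlane}, the
mapping $\Psi:=\Pi B\circ j$ vanishes only at $0$, and it has nonzero degree if
$W\ne\{0\}$. Fix $\kappa>0$ with $\|\Psi(w)\|\ge3\|w\|/\kappa$ on $W$. For
$(w,\eta)\in W\times Y$ put
\[
z(w,\eta):=\Big(j(w),\ T^\dagger\big(\eta-(I-\Pi)B(j(w))\big)\Big).
\]
This mapping is Lipschitz, and $\Phi(z(w,\eta))=\Psi(w)+\eta+\varepsilon(w,\eta)$, where
$\varepsilon(0)=0$ and $\lip\varepsilon(0)=0$.

Let $y\ne0$ be small. On the set where $\|w\|\le\kappa\|y\|$ and $\|\eta\|\le2\|y\|$, the
mapping $\varepsilon$ is $\frac12$-Lipschitz and bounded by $\|y\|$. By the contraction
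principle, the equation $\eta=(I-\Pi)(y-\varepsilon(w,\eta))$ has a solution $\eta(w)$ in
this set, depending continuously on $w$. It remains to solve
\[
\Psi(w)=\Pi\big(y-\varepsilon(w,\eta(w))\big),\qquad\|w\|\le\kappa\|y\|.
\]
This is trivial if $W=\{0\}$. Otherwise, on the sphere $\|w\|=\kappa\|y\|$ the left side
has norm at least $3\|y\|$ and the right side at most $2\|y\|$, so a solution exists by
homotopy invariance of the degree. We obtain $z$ with $\Phi(z)=y$ and $\|z\|=O(\|y\|)$.
\end{proof}

\begin{example}
Theorem~\ref{thmTwo} covers mappings that are not regular. Let $k=2$ and
$A:=\left(\begin{smallmatrix}1&2\\2&1\end{smallmatrix}\right)\oplus I$. In the first two
coordinates, $\Phi_0$ sends the unit vectors on the axes, in cyclic order, to $(1,2)$,
$(2,1)$, $(-1,0)$ and $(0,-1)$. So $\Phi_0$ is surjective, but it folds along the boundary
of the first quadrant and is not open there.
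\end{example}

With a third constraint, a surjective problem can lose a fixed ray under arbitrarily small
perturbations. Put
\[
M:=\begin{pmatrix}-1&1&2\\-1&1&2\\-1&1&1\end{pmatrix},\qquad
d:=\begin{pmatrix}-1\\1\\0\end{pmatrix},\qquad
\bar a:=\begin{pmatrix}1\\1\\0\end{pmatrix}.
\]
Equal rows are a known source of degenerate $Q$-matrices; see \cite{MPR}. We call
$u,w\in\R^3$ \emph{complementary} if $u,w\ge0$ and $\langle u,w\rangle=0$, that is, if
$-w\in N_{\R^3_+}(u)$.

\begin{lemma}\label{lemLCP}
\begin{itemize}
\item[(i)] For every $a\in\R^3$ there are complementary $u,w$ with $Mu-w=a$ and
$\|u\|\le5\|a\|$.
\item[(ii)] If $\varphi>0$ and $t>0$, then no complementary $u,w$ satisfy
$Mu+\varphi\langle d,u\rangle d-w=t\bar a$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) For $s\in\R$ let $u:=(s^-,s^+,(a_3-s)^+)$ and $w:=Mu-a$. Then
\[
w=\big(\lambda(s)-a_1,\ \lambda(s)-a_2,\ (s-a_3)^+\big),\qquad
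\lambda(s):=a_3+|s-a_3|.
\]
Put $\mu:=\max\{a_1,a_2\}$. If $\lambda(0)\ge\mu$, take $s:=0$. Otherwise $\mu>2a_3^+$, and
the equation $\lambda(s)=\mu$ has the positive root $\mu$ and the negative root $2a_3-\mu$.
Take the first if $\mu=a_2$, and the second if not. In each case $u$ and $w$ are
complementary. Finally, $|s|\le3\|a\|$ and $u_3\le4\|a\|$.

(ii) Suppose that $u,w$ is a solution, and let $s:=\langle d,u\rangle=u_2-u_1$. Subtracting
the first equation from the second gives $2\varphi s=w_2-w_1$. Therefore
\[
2\varphi s^2=(w_2-w_1)(u_2-u_1)=-w_1u_2-w_2u_1\le0,
\]
so $s=0$. The third equation now reads $u_3=w_3$, whence $u_3=0$. The first becomes
$-w_1=t$, a contradiction.
\end{proof}

Thus the solvability of a three-dimensional problem detects whether a nonnegative number
$\varphi$ is exactly zero. The next two lemmas produce a number $\varphi$ whose vanishing
is hard to arrange. For $p\in\R$ and $v=(v_0,\dots,v_4)\in\R^5$ put
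\[
L_pv:=(v_1-pv_0,\ v_2,\ v_3,\ v_4)\in\R^4.
\]

\begin{lemma}\label{lemCone}
Let $P\subset\R$ be $\PI2$. There is an analytic set $Z\subset\R^5$, closed under
multiplication by real scalars, with the following properties.
\begin{itemize}
\item[(i)] If $b=(b_1,\dots,b_4)\in\R^4$, and $p\in P$ or $b_1\ne0$, then $b=L_pv$ for some
$v\in Z$ with $\|v\|\le2\|b\|$.
\item[(ii)] If $p\notin P$, then $L_p(Z)\ne\R^4$.
\end{itemize}
\end{lemma}

\begin{proof}
Take $S$ as in \eqref{eqP}. Let $Z$ be the complement of the $\PI1$ set of all $v$ with
\[
v_2\ne0,\qquad v_1v_2=v_0v_3,\qquad(v_3/v_2,\ v_4/v_2)\in(\R\times[0,1])\setminus S.
\]

(i) If $(0,b)\in Z$, take $v:=(0,b)$. Otherwise $b_2\ne0$, $b_1=0$ and $b_3/b_2\notin P$.
By assumption $p\in P$, so $pb_2\ne b_3$. Hence $v:=(\varepsilon,p\varepsilon,b_2,b_3,b_4)$
lies in $Z$ for every $\varepsilon\ne0$. It satisfies $L_pv=b$, and $\|v\|\le2\|b\|$ for
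small $\varepsilon$.

(ii) Choose $r\in[0,1]$ with $(p,r)\notin S$. If $L_pv=(0,1,p,r)$, then
$v=(v_0,pv_0,1,p,r)\notin Z$.
\end{proof}

\begin{lemma}\label{lemQuad}
Let $Z\subset\R^5$ be an analytic set that contains a nonzero vector and is closed under
multiplication by real scalars. Put $E:=\R^5\oplus\ell_2(\cT)$. There are a separable
Hilbert space $G$, independent of $Z$, and a bounded symmetric bilinear mapping
$Q:E\times E\to G$ with the following properties.
\begin{itemize}
\item[(i)] If $z=(v,\xi)$ and $Q(z,z)=0$, then $v\in Z$.
\item[(ii)] For every $v\in Z$ there is $z=(v,\xi)$ with $Q(z,z)=0$ and $\|\xi\|=\|v\|$.
\end{itemize}
\end{lemma}

\begin{proof}
Give $\R^{5\times5}$ the Frobenius norm, and let $g$ be the mapping of Lemma~\ref{lemTree}
for the analytic set $\{vv^T:v\in Z,\ \|v\|=1\}$. For $\sigma\in\cT$ let $a_\sigma$ be the
value of $g$ at some extension of $\sigma$, and let $a_\emptyset:=0$. Put
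$c_\sigma:=2^{|\sigma|}(a_\sigma-a_{\sigma'})$, where $\sigma'$ is $\sigma$ without its
last term. Then $\|c_\sigma\|\le2$ and
\begin{equation}\label{eqSum}
\sum_{n\ge1}2^{-n}c_{\alpha|n}=g(\alpha)\quad\mbox{for each}\quad\alpha\in\cN.
\end{equation}
Write $\sigma\perp\tau$ if neither of the two sequences extends the other. For $z=(v,\xi)$
define
\[
Q(z,z):=\bigg((\xi_\sigma\xi_\tau)_{\sigma\perp\tau},\ \
\Big(\sum_{|\sigma|=n}\xi_\sigma^2-2^{-n}\|v\|^2\Big)_{n\ge1},\ \
vv^T-\sum_{\sigma\in\cT}\xi_\sigma^2c_\sigma\bigg).
\]
The first two components are square summable, with norms at most $\|z\|^2$, and the third
has norm at most $2\|z\|^2$. So polarization gives a bounded symmetric bilinear mapping
into the corresponding Hilbert sum $G$.

By homogeneity, and since $0\in Z$, it suffices to consider $\|v\|=1$. The first component
vanishes if and only if the support of $\xi$ is a chain. So the first two vanish if and
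only if there is $\alpha\in\cN$ such that $\xi_{\alpha|n}^2=2^{-n}$ for all $n$ and the
other coordinates of $\xi$ are zero. In that case $\|\xi\|=1$, and by \eqref{eqSum} the
third component is $vv^T-g(\alpha)$. Since $vv^T$ determines $v$ up to sign, both
assertions follow.
\end{proof}

We come to the main result.

\begin{theorem}\label{thmThree}
Let $k\ge3$ and $K:=K_k$. There are bounded linear operators $A$ and $R$ on $\ell_2$, with
$R$ of rank one, such that $A+pR+N_K$ is semiregular for every $p\in\R$ and the following
holds. For every $\PI2$ set $P\subset\R$ there are a quadratic mapping $f:\ell_2\to\ell_2$
with $f(0)=0$ and $f'(0)=A$, and a constant $\kappa>0$, such that the mappings
$F_p:=f+pR+N_K$ satisfy:
\begin{itemize}
\item[(i)] if $p\in P$, then $\dist(0,F_p^{-1}(y))\le\kappa\|y\|$ for all
$y\in\ball_{\ell_2}$;
\item[(ii)] if $p\notin P$, then the range of $F_p$ misses an open ray issuing from $0$;
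\item[(iii)] for every $p$, the estimate in {\rm(i)} holds for all $y\in\ball_{\ell_2}$
outside a fixed closed hyperplane.
\end{itemize}
In particular, every $F_p$ is almost semiregular, and $F_p$ is semiregular if and only if
$p\in P$.
\end{theorem}

\begin{proof}
We may assume that $k=3$. Indeed, on further constrained coordinates we can let $f$ act as
the identity, and $y\in x+N_{\R_+}(x)$ is solved by $x=y^+$.

Take $Z$ from Lemma~\ref{lemCone} and $E$, $G$, $Q$ from Lemma~\ref{lemQuad}. Write
$\ell_2=\R^3\oplus H$, so that $K=\R^3_+\times H$. By means of two fixed linear isometries,
we identify $H$ with $E\oplus G\oplus E\oplus G$ in the domain and with
$\R^4\oplus G\oplus E\oplus G$ in the range. This does not affect $N_K$, whose
$H$-component is zero. For $x=(u,z,\eta_0,\eta_1,\eta_2)$ with $z=(v,\xi)$ define
\[
f(x):=\Big(Mu+\langle\eta_0,\eta_2\rangle d,\ \ L_0v,\ \ \eta_0-Q(z,z),\ \
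\eta_1-\langle d,u\rangle z,\ \ \eta_2-Q(\eta_1,z)\Big)
\]
and $Rx:=\big(0,(-v_0,0,0,0),0,0,0\big)$. Adding $pR$ to $f$ replaces $L_0$ by $L_p$. The
linear part of $f$ is $Ax=(Mu,L_0v,\eta_0,\eta_1,\eta_2)$, and $A+pR+N_K$ is semiregular by
Lemma~\ref{lemLCP}(i).

To prove (i) and (iii), let $y=(a,b,c_0,c_1,c_2)$ with $\|y\|\le1$, and assume that
$p\in P$ or $b_1\ne0$. Lemmas~\ref{lemCone}(i) and \ref{lemQuad}(ii) give $z=(v,\xi)$ with
\begin{equation}\label{eqWitness}
L_pv=b,\qquad Q(z,z)=0,\qquad\|z\|\le3\|b\|.
\end{equation}
Put $\eta_0:=c_0$ and $\eta_2:=c_2+Q(c_1,z)$. Apply Lemma~\ref{lemLCP}(i) to the vector
$a-\langle\eta_0,\eta_2\rangle d$ to obtain $u$, and then put
$\eta_1:=c_1+\langle d,u\rangle z$. Since $Q(z,z)=0$, we have $Q(\eta_1,z)=Q(c_1,z)$. Hence
$y\in F_p(x)$. Each component of $x$ is bounded by $\|y\|$ times a constant that depends
only on $\|Q\|$.

To prove (ii), let $p\notin P$ and choose $b\notin L_p(Z)$. Suppose that
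$t(\bar a,b,0,0,0)\in F_p(x)$ for some $t>0$. Then $L_pv=tb$, so $v\notin Z$, and
$\varphi:=\|Q(z,z)\|^2$ is positive. The last three equations give $\eta_0=Q(z,z)$ and
$\eta_2=\langle d,u\rangle Q(z,z)$. The first inclusion becomes
\[
t\bar a\in Mu+\varphi\langle d,u\rangle d+N_{\R^3_+}(u),
\]
which contradicts Lemma~\ref{lemLCP}(ii).
\end{proof}

\begin{remark}
Theorem~\ref{thmThree} is optimal in three respects. By
Proposition~\ref{propUpper}(iii), only $\PI2$ sets can occur. By Theorem~\ref{thmTwo} and
Proposition~\ref{propUpper}(i), only Borel sets occur if $k\le2$, and also if $f$ is
linear. Note that $f$ is not monotone and that $A$ has an infinite-dimensional kernel; we
make no claim about monotone or Fredholm problems.
\end{remark}

Newton-type methods for generalized equations work with partial linearizations, that is,
sums of an affine mapping and the set-valued part \cite[Section 5]{CFK}. Once the
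constraints are curved, semiregularity is just as complex for these.

\begin{theorem}\label{thmAffine}
There are bounded linear operators $A$ and $R$ on $\ell_2$, with $R$ of rank one, such that
for every $\PI2$ set $P\subset\R$ there is a closed convex set $C\subset\ell_2$ containing
$0$ with
\[
\{p\in\R:\ A+pR+N_C\mbox{ is semiregular}\}=P.
\]
\end{theorem}

\begin{proof}
Take $Z$, $E$ and $Q$ as before, and put
\[
\varphi(z):=\|Q(z,z)\|^2,\qquad q(\tau,z):=e^\tau\varphi(z)+9\|Q\|^2\|z\|^4.
\]

{\sc Step 1.} {\it The function $q$ is convex on $[-1,1]\times E$.}

Fix a direction $(\theta,h)$ and write $Q_0:=Q(z,z)$, $Q_1:=Q(z,h)$, $Q_2:=Q(h,h)$. The
second derivative of $e^\tau\varphi(z)$ in this direction is
\[
e^\tau\big(\|\theta Q_0+4Q_1\|^2-8\|Q_1\|^2+4\langle Q_0,Q_2\rangle\big)
\ge-36\|Q\|^2\|z\|^2\|h\|^2.
\]
That of $\|z\|^4$ is at least $4\|z\|^2\|h\|^2$.

\medskip
{\sc Step 2.} {\it The set and the operators.}

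In $H_0:=\R^3\oplus\R\oplus E$ consider the closed convex set
\[
C_0:=\{x=(s,\tau,z):\ |\tau|\le1,\ w(x)\ge0\},\qquad
w(x):=\big(s_1-q(-\tau,z),\ s_2-q(\tau,z),\ s_3\big).
\]
The gradients of $w_1,w_2,w_3$ are linearly independent. So at $x\in C_0$ with $|\tau|<1$,
the normal cone consists of the vectors $\nu=-\sum_iu_i\nabla w_i(x)$ with $u$ and $w(x)$
complementary. The first two components of such a vector are
\[
\nu_s=-u,\qquad\nu_\tau=\varphi(z)\,(u_2e^\tau-u_1e^{-\tau}).
\]
Define a linear mapping $\Lambda:H_0\oplus H_0\to\R^3$ by
$\Lambda(x,\nu):=-M\nu_s+\nu_\tau d-s$. If $x$, $u$ and $\nu$ are as above, and $\tau=0$ or
$\varphi(z)=0$, then
\begin{equation}\label{eqLambda}
\Lambda(x,\nu)=Mu+\varphi(z)\langle d,u\rangle d-w(x)-q(0,z)\bar a.
\end{equation}

Write $\ell_2=H_0\oplus H$ with $\dim H=\infty$, and let $C:=C_0\times H$. Identify $H$
with $H_0\oplus\ell_2$ in the domain and with $\R^3\oplus\R\oplus\R^4\oplus\ell_2$ in the
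range. Define $A$ and $R$ by
\[
(A+pR)(x,\eta,\omega):=\big(-\eta,\ \Lambda(x,\eta),\ \tau,\ L_pv,\ \omega\big),
\qquad x=(s,\tau,(v,\xi)).
\]
With $\nu:=\eta+c$, the inclusion $(c,a,\theta,b,\omega')\in(A+pR+N_C)(x,\eta,\omega)$
is equivalent to
\begin{equation}\label{eqSystem}
\nu\in N_{C_0}(x),\quad\Lambda(x,\nu)=a+\Lambda(0,c),\quad\tau=\theta,\quad L_pv=b,\quad
\omega=\omega'.
\end{equation}

\medskip
{\sc Step 3.} {\it Solvability.}

Let $p\in P$, and let $y=(c,a,\theta,b,\omega')$ satisfy $\|y\|<1$. Choose $z$ as in
\eqref{eqWitness}. By Lemma~\ref{lemLCP}(i), choose complementary $u,w$ with
$Mu-w=a+\Lambda(0,c)+q(0,z)\bar a$. Put $x:=(w+q(0,z)\bar a,\theta,z)$, so that $w(x)=w$,
and $\nu:=-\sum_iu_i\nabla w_i(x)$. By \eqref{eqLambda}, this solves \eqref{eqSystem}, and
the solution has norm $O(\|y\|)$.

Let $p\notin P$, and take $b\notin L_p(Z)$ and $t>0$. A solution of \eqref{eqSystem} for
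$y=t(0,\bar a,0,b,0)$ would have $\tau=0$ and $\varphi(z)>0$. By \eqref{eqLambda},
\[
Mu+\varphi(z)\langle d,u\rangle d-w(x)=\big(t+q(0,z)\big)\bar a.
\]
Since $q\ge0$, this contradicts Lemma~\ref{lemLCP}(ii).
\end{proof}

\section{Single-valued mappings}\label{secSingle}

We now show how badly Theorem~\ref{thmKnown}(iii) fails in infinite dimensions. The
mappings below are Fr\'echet differentiable at $0$ with derivative $I$, and they satisfy
the assumption of Theorem~\ref{thmKnown}(ii) with a non-strict inequality.

\begin{theorem}\label{thmLip}
Let $X$ be an infinite-dimensional separable Banach space and let $P\subset\R$. In each of
the two cases below there is a Lipschitz mapping $\R\times X\ni(p,x)\mapsto f_p(x)\in X$
that satisfies
\begin{equation}\label{eqTangent}
\|f_p(x)-x\|\le\|x\|^2\quad\mbox{and}\quad\lip(f_p-I)(0)\le1
\quad\mbox{for all }p\in\R,\ x\in X,
\end{equation}
and has the stated properties.
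\begin{itemize}
\item[(i)] If $P$ is $\PI2$: every $f_p$ is almost semiregular, $f_p$ is semiregular for
$p\in P$, and $0$ is not an interior point of $f_p(X)$ for $p\notin P$.
\item[(ii)] If $P$ is $\PI1$: every $f_p$ is semiregular, and $f_p$ is strongly semiregular
if and only if $p\in P$.
\end{itemize}
\end{theorem}

We shall paste Lipschitz mappings as follows. Suppose that a mapping on $X$ is
$L$-Lipschitz on each of some pairwise disjoint closed balls, and also on the complement of
the union of their interiors. Then it is $L$-Lipschitz on $X$. To see this, cut a segment
at the points where it leaves the balls containing its endpoints.

Call a family $h_p:X\to X$, $p\in\R$, \emph{admissible} if it is Lipschitz in $(p,x)$,
$h_p(\ball_X)\subset\ball_X$, and $h_p(x)=x$ for $\|x\|\ge1$. The first lemma concentrates
such a family at the origin. The reduction of the Lipschitz constant in its proof is a
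variant of the familiar averaging with the identity in fixed point theory; cf.\ \cite{LS}.

\begin{lemma}\label{lemTransplant}
For every admissible family $(h_p)$ there is a family $(f_p)$, Lipschitz in $(p,x)$ and
satisfying \eqref{eqTangent}, such that for each $p$:
\begin{itemize}
\item[(a)] if $h_p$ has dense range, then $f_p$ is almost semiregular;
\item[(b)] if $h_p$ is surjective, then $f_p$ is semiregular, and otherwise $0$ is not an
interior point of $f_p(X)$;
\item[(c)] $f_p$ is strongly semiregular if and only if $h_p$ is bijective.
\end{itemize}
\end{lemma}

\begin{proof}
Let $L$ be a Lipschitz constant of $h_p(x)$ in each variable. For $j\in\N$ let
$\rho_j(x):=\min\{1,\|x\|/j\}\,x$. This homeomorphism of $X$ preserves $j\ball_X$ and is
$(2/j)$-Lipschitz on $\ball_X$. The mapping $I-\rho_j$ is $1$-Lipschitz. Indeed, it
vanishes for $\|x\|\ge j$, and for $\|x'\|\le\|x\|\le j$ we have
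\[
\|(I-\rho_j)(x)-(I-\rho_j)(x')\|
\le\Big(1-\frac{\|x\|}{j}\Big)\|x-x'\|+\frac{\|x'\|}{j}\big(\|x\|-\|x'\|\big)
\le\|x-x'\|.
\]
By pasting, $\rho_j\circ h_p-I$ is $(1+2L/j)$-Lipschitz. The same holds for $h_{p,j}-I$,
where $h_{p,j}(x):=\rho_j(h_p(jx))/j$. The mapping $h_{p,j}$ sends $\ball_X$ into itself,
fixes all $x$ with $\|x\|\ge1$, and is $2L$-Lipschitz in $p$. It is injective, is
surjective, or has dense range exactly when $h_p$ has the same property.

Choose $c_j\in X$ with $\|c_j\|=4^{-j}$, and let $r_j:=16^{-j}/4$. The balls
$D_j:=\ball[c_j,r_j]$ are disjoint. Define
\[
f_p(x):=c_j+r_jh_{p,j}\big((x-c_j)/r_j\big)\quad\mbox{for }x\in D_j,
\]
and $f_p(x):=x$ elsewhere. Then $f_p(D_j)\subset D_j$, and $2r_j\le\|x\|^2$ on $D_j$. This
gives the first inequality in \eqref{eqTangent}. By pasting, the family is Lipschitz. Small
balls around $0$ meet only the $D_j$ with large $j$, which gives the second inequality.

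The balls $D_j$ shrink to $0$, and $f_p$ is the identity outside them. Any two points $x,y$
of the same ball satisfy $\|x\|\le2\|y\|$. Hence (a)--(c) follow from the corresponding
properties of the restrictions $f_p:D_j\to D_j$.
\end{proof}

By Riesz's lemma, an infinite-dimensional Banach space $X$ contains points $z_i$, $i\in\N$,
of norm $1/2$ with mutual distances at least $1/2$. Put $s_i(x):=z_i+x/8$. The balls
$s_i(\ball_X)$ lie in $\frac58\ball_X$, and their mutual distances are at least $1/4$.

\begin{lemma}\label{lemLipCode}
Let $X$ be an infinite-dimensional Banach space, and let $S\subset\R^N$ be nonempty,
bounded and analytic. There are a closed set $\Gamma\subset\frac58\ball_X$ and a Lipschitz
mapping $\gamma:X\to\R^N$ with $\gamma(\Gamma)=S$.
\end{lemma}

\begin{proof}
For $\sigma\in\cT$ of length $n$ let
$B_\sigma:=s_{\sigma_1}\circ\dots\circ s_{\sigma_n}(\ball_X)$. For fixed $n$ these balls
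are uniformly separated, so $\Gamma:=\bigcap_n\bigcup_{|\sigma|=n}B_\sigma$ is closed. It
consists of the points $x_\alpha$, $\alpha\in\cN$, where
$\{x_\alpha\}=\bigcap_nB_{\alpha|n}$. If $\alpha$ and $\beta$ first differ in position
$n+1$, then $\|x_\alpha-x_\beta\|\ge8^{-n}/4$. With $g$ from Lemma~\ref{lemTree}, the
mapping $\gamma(x_\alpha):=g(\alpha)$ is therefore Lipschitz on $\Gamma$. Extend its
components to Lipschitz functions on $X$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmLip}]
(i) Take $S$ as in \eqref{eqP}, and apply Lemma~\ref{lemLipCode} to
$\{(\arctan p,r):(p,r)\in S\}$. Truncating, we may assume that $\gamma=(\gamma_1,\gamma_2)$
satisfies $0\le\gamma_2\le1$. The function
\begin{equation}\label{eqdp}
\delta_p(x):=\min\{1,\ \dist(x,\Gamma)+|\gamma_1(x)-\arctan p|\}
\end{equation}
is Lipschitz in $(p,x)$, and $\gamma_2(\delta_p^{-1}(0))=\{r:(p,r)\in S\}$.

Fix linearly independent unit vectors $e_1,e_2$, and let $J:=\{re_1/4:r\in[0,1]\}$. Put
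\[
\chi(x):=\min\{1,4(1-\|x\|)^+\},\qquad\omega(x):=16\big(\tfrac12-\|x\|\big)^+x.
\]
Then $\chi=1$ on $\frac34\ball_X$ and $\chi=0$ on $\mathbb S_X$. The Lipschitz mapping
$\omega$ sends $\frac12\ball_X$ onto $\ball_X$ and vanishes elsewhere. By separability, the
open set $\ball(0,1)\setminus J$ is a union of closed balls $\ball[a_i,\varepsilon_i]$,
$i\ge2$, whose centers lie outside the plane spanned by $e_1$ and $e_2$. Define mappings
$\psi_i:\ball_X\to\ball_X$ by
\begin{align*}
\psi_1&:=(1-\chi)e_2+\tfrac14\chi\,(\gamma_2e_1+\delta_pe_2),\\
\psi_i&:=(1-\chi)e_2+\chi a_i+\varepsilon_i\omega\qquad(i\ge2).
\end{align*}
They are Lipschitz in $(p,x)$, uniformly in $i$, and equal to $e_2$ on $\mathbb S_X$. For
$i\ge2$ the range of $\psi_i$ is the union of $\ball[a_i,\varepsilon_i]$ and the segment
$[e_2,a_i]$, so it misses $J$. The $e_2$-coefficient of $\psi_1(x)$ vanishes if and only if
$\delta_p(x)=0$, because $\chi=1$ on $\Gamma$. Therefore
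\[
\psi_1(\ball_X)\cap J=J_p:=\{re_1/4:(p,r)\in S\}.
\]

By the theorem of Benyamini and Sternfeld \cite{BS}, every infinite-dimensional normed
space admits a Lipschitz retraction $\varrho:\ball_X\to\mathbb S_X$. Consider the mapping
equal to $\varrho\big((1-\chi(x))x+\chi(x)e_2\big)$ on $\ball_X$ and to $x$ outside. It is
Lipschitz, sends $\ball_X$ onto $\mathbb S_X$, and is equal to $e_2$ on $\frac34\ball_X$.
Redefine it on each ball $s_i(\ball_X)$ to be $\psi_i\circ s_i^{-1}$, and call the result
$h_p$. By pasting, $(h_p)$ is admissible, and
\[
h_p(X)=(X\setminus J)\cup J_p.
\]
This range is always dense, and it equals $X$ if and only if $p\in P$. Now apply
Lemma~\ref{lemTransplant}.

(ii) Write $X=\R e\oplus Y$, where $\|e\|=1$ and $Y$ is a closed hyperplane. Apply
Lemma~\ref{lemLipCode} in $Y$ to the analytic set $\arctan(\R\setminus P)\cup\{2\}$, and
define $\delta_p$ on $Y$ by \eqref{eqdp} with $\gamma_1:=\gamma$. Then $\delta_p$ has a
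zero if and only if $p\notin P$, and $\delta_p(y)=1$ for $\|y\|\ge2$. Let $\beta:\R\to\R$
be $1$-Lipschitz with $\beta(t)=t$ for $|t|\le1$ and $\beta(t)=0$ for $|t|\ge2$. Put
\[
\tilde h_p(te+y):=\big(t-(1-\delta_p(y))\beta(t)\big)e+y.
\]
On each line $\R e+y$ this mapping is a nondecreasing surjection, and it is injective
exactly when $\delta_p(y)>0$. It moves only points with $|t|<2$ and $\|y\|<2$, and their
images lie in $4\ball_X$. Hence $h_p(x):=\tilde h_p(4x)/4$ is an admissible family of
surjections, and $h_p$ is bijective if and only if $p\in P$. Apply
Lemma~\ref{lemTransplant} again.
\end{proof}

Every standard Borel space is isomorphic to a Borel subset of $\R$. So
Theorem~\ref{thmLip} and Proposition~\ref{propUpper} give the exact complexity of the two
remaining properties.

\begin{corollary}\label{corComplete}
Let $X$ be an infinite-dimensional separable Banach space. In $\cF(X)$, semiregularity is
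$\PI2$-complete and strong semiregularity is $\PI1$-complete.
\end{corollary}

\section{Consequences for semiregularity criteria}\label{secCons}

A regularity criterion typically asks for some constants or auxiliary objects such that a
certain test is passed at all points. We allow arbitrary Borel tests.

\begin{definition}\label{defCert}
Let $X$ be a separable Banach space. A property of mappings $F\in\cF(X)$ is
{\em certifiable} if there are standard Borel spaces $U$ and $V$ and a Borel set
$\mathcal B\subset\cF(X)\times U\times V$ such that $F$ has the property if and only if
\[
\mbox{there is $c\in U$ such that $(F,c,t)\in\mathcal B$ for all $t\in V$.}
\]
Equivalently, the mappings with the property form a $\SI2$ set.
\end{definition}

\begin{example}
The inequality in \eqref{eqCrit} is strict and its two sides are continuous. So the pair
$(x',v')$ may be sought among the points $(x_i^F,y_i^F)$, and \eqref{eqCrit} is Borel in
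$(F,c,\alpha,x,v,y)$. Hence the existence of constants for which \eqref{eqCrit} holds on a
set of triples is certifiable, whatever Borel rule is used to specify this set. This covers
the sufficient condition of \cite[Proposition 4.2]{CFK}, and the same argument covers the
necessary one. Any other strict inequality between continuous expressions may be used in
place of \eqref{eqCrit}.

The coderivative condition of \cite[Theorem 3.3]{CFK} is certifiable too. Indeed, $X^*$ is
a standard Borel space for the weak$^*$ topology, and whether a functional is a Fr\'echet
normal to $\gph F$ can be tested on the points $(x_i^F,y_i^F)$. Countable conjunctions and
disjunctions of certifiable properties are certifiable.

Definition~\ref{defCert} is not meant to cover conditions that refer to exact solutions,
such as the slope in \cite[Theorem 3.1]{CFK}, which is computed from the function
$y\mapsto\dist(0,F^{-1}(y))$ itself.
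\end{example}

\begin{corollary}\label{corNo}
There is a $\PI2$ set $P\subset\R$ such that the corresponding family $(F_p)$ from any of
Theorems~\ref{thmThree}, \ref{thmAffine} and \ref{thmLip}{\rm(i)} has the following
properties.
\begin{itemize}
\item[(i)] Every certifiable property disagrees with semiregularity at $F_p$ for continuum
many $p$.
\item[(ii)] For continuum many $p$, the mapping $F_p$ is semiregular, but no Borel
selection $\sigma$ of $F_p^{-1}$ on a neighborhood of $0$ satisfies
$\|\sigma(y)\|=O(\|y\|)$.
\end{itemize}
\end{corollary}

\begin{proof}
Let $P_0\subset\R$ be $\PI2$ but not $\SI2$, let $\iota:\R^2\to\R$ be a Borel isomorphism,
and put $P:=\iota(P_0\times\R)$.

(i) Fix a certifiable property. For each $t\in\R$, the set of $s$ for which
$F_{\iota(s,t)}$ has this property is $\SI2$, and so differs from $P_0$.

(ii) Consider the following property of $F\in\cF(X)$: there are $n\in\N$ and a closed set
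$D\subset X\times X\times\cN$ such that
\begin{itemize}
\item for every $y\in\ball(0,1/n)$ there is exactly one pair $(x,\alpha)$ with
$(y,x,\alpha)\in D$;
\item every $(y,x,\alpha)\in D$ satisfies $y\in F(x)$ and $\|x\|\le n\|y\|$.
\end{itemize}
The closed sets $D$ form a standard Borel space. Both requirements are $\PI1$ in $(F,D)$,
the first by Lusin's theorem. So the property is certifiable. It implies semiregularity, so
by (i) it fails for continuum many semiregular $F_p$.

On the other hand, let $\sigma$ be a Borel selection of $F^{-1}$ on $\ball(0,1/n)$ with
$\|\sigma(y)\|\le n\|y\|$. Its graph is Borel, and hence is the image of a closed set
$D_0\subset\cN$ under a continuous injection $\vartheta$ \cite[13.7]{Kec}. The set
$D:=\{(\vartheta(\alpha),\alpha):\alpha\in D_0\}$ shows that $F$ has the property.
\end{proof}

Part (ii) should be compared with \cite[Theorem 3.6]{CFK}, which provides calm selections
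of the inverse in finite dimensions. In infinite dimensions, even for a semiregular
Lipschitz mapping with $f'(0)=I$, there may be no Borel one.

Finally, statements that hold for almost all perturbations meet a set-theoretic obstacle.

\begin{corollary}\label{corZFC}
If {\rm ZFC} is consistent, then it neither proves nor refutes the following statement: for
every quadratic $f:\ell_2\to\ell_2$ with $f(0)=0$ and every bounded rank-one operator $R$,
the set of $p\in\R$ for which $f+pR+N_{K_3}$ is semiregular is Lebesgue measurable.
\end{corollary}

\begin{proof}
By Theorem~\ref{thmThree} and Proposition~\ref{propUpper}(iii), the statement is equivalent
to the measurability of all $\PI2$ subsets of $\R$. This is false under the axiom of
constructibility, and true under Martin's axiom together with the negation of the continuum
hypothesis \cite[Chapters 25 and 26]{Jech}.
\end{proof}

\end{document}
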